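\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{U_{\mathcal{C}}}
\newcommand{\uh}{\widehat{u}_{\mathcal{C}}}
\newcommand{\LC}{\mathcal{L}_{\mathcal{C}}}
\newcommand{\HC}{\mathcal{H}_{\mathcal{C}}}

\title{Bounding Model Uncertainty in Conformal Prediction with a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that supports medical decisions should report how uncertain it is. Karimi and Samavi convert the prediction set returned by Conformal Prediction (CP) into an uncertainty value in $[0,1]$, and derive lower and upper bounds for this value from the conformal coverage theorem. In this paper, we give a shorter proof of their theorem that invokes no earlier result. The probability that the model is \emph{certain} is a single product, and its one unknown factor is found by a classical count of small scores. The same argument gives narrower bounds and, for distinct scores, the exact uncertainty. We also state the condition on tied scores that the lower bound inherits from the coverage theorem, and show that it cannot be dropped.
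\end{abstract}

\section{Introduction}
When a wrong prediction is costly, the user of a classifier needs to know how far to trust it. Conformal Prediction (CP) \citep{vovk,papadopoulos} meets this need by returning a set of labels that contains the true one with a prescribed probability.

Consider, for example, a model that assigns a medical image to one of ten diagnoses. A set with one diagnosis tells the physician more than a set with eight. Either set may omit the correct diagnosis, however, so size alone is an incomplete measure of uncertainty. \citet{karimi23} combine the size of the set and the probability of such an omission into one number, the \emph{conformal model uncertainty}. Their main result (Theorem~2 of their paper) places this number between two explicit bounds.

This paper makes two contributions: (1) we prove that theorem from the definitions with one product and one count, without citing a coverage theorem, and (2) we read off from the proof the exact value of the uncertainty, narrower bounds, and the role of tied scores.

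\section{Background on Conformal Prediction}
\label{background}
Let $\mathcal{Y}=\{1,\dots,K\}$ be the set of labels. We have $n$ calibration points $(x_1,y_1),\dots,(x_n,y_n)$ and a validation point $(x_{val},y_{val})=(x_{n+1},y_{n+1})$. These $n+1$ points are assumed to be \emph{exchangeable}: permuting them does not change their joint distribution. This includes i.i.d.\ data. The pretrained model is fixed, and supplies a measurable score function $s(x,y)\in\mathbb{R}$. We write $s_i=s(x_i,y_i)$ for $1\le i\le n+1$.

Given an error level $\delta\in[0,1]$, \emph{split conformal prediction} takes three steps:
\begin{enumerate}
\item Set $k=\lceil (n+1)(1-\delta)\rceil$.
\item Let $\widehat q$ be the $k$th smallest of $s_1,\dots,s_n$, with $\widehat q=-\infty$ if $k=0$ and $\widehat q=+\infty$ if $k=n+1$.
\item Return the prediction set $\C(x_{val})=\{y\in\mathcal{Y}: s(x_{val},y)\le\widehat q\}$.
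\end{enumerate}
The true label is \emph{covered} if it lies in this set, and \emph{missed} otherwise. The \emph{marginal coverage} is
\begin{equation}
p=\mathcal{P}\big(y_{val}\in\C(x_{val})\big)=\mathcal{P}(s_{n+1}\le\widehat q)\ ,
\end{equation}
where the probability is over all $n+1$ points. We assume nothing about the value of $p$ at this stage.

\section{Related Work}
The closest work is the original proof of \citet{karimi23}, which is the only earlier proof of the theorem known to us. It splits the event that the model is uncertain into a covered part and a missed part, and expands each by conditioning. It then imports the coverage theorem,
\begin{equation}
1-\delta\le p\le 1-\delta+\frac1{n+1}\ ,
\label{coverage}
\end{equation}
bounds each part from both sides, and adds the results. The resulting upper bound can exceed $1$, and is capped in a separate step. Our Equation~\ref{product} is a factored form of their two-term sum. Because $p$ occurs in it only once, the separate estimates and the capping step are no longer needed. In later work, \citet{karimi24} design an evidential score function, and \citet{chau} discuss the 2023 bounds before developing different uncertainty measures based on credal sets.

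The facts about $p$ that we reprove are classical. The left side of Equation~\ref{coverage} goes back to the founders of CP \citep{vovk,papadopoulos}. The right side appears in \citet{lei} and requires a condition on ties, usually that the scores are almost surely distinct; see also \citet{gentle}. \citet[Section~3.6]{foundations} treat ties in detail and compute $p$ exactly for distinct scores. Coverage is commonly proved through quantiles, uniform ranks with random tie-breaking, or permutation tests \citep{foundations,testing}. The count we use is the unweighted case of the ``strange points'' argument, as presented for example by \citet{barber}, and we claim no novelty for it.

\section{Uncertainty Bounds for Prediction Sets}
Let $m$ be the size of the prediction set. \citet{karimi23} define the \emph{pure model uncertainty} as
\begin{equation}
\uh=\frac{m+\delta-1}{K}\ .
\end{equation}
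They specify the conformal model uncertainty $\U=\U(x_{val})$ within their proof, by two modeling rules that serve as its definition:
\begin{itemize}
\item If $m=0$, then $\U=1$.
\item If $m\ge1$, then $\U$ is the probability that the model is uncertain. This event is assigned conditional probability $1$ when the true label is missed, and $\uh$ when it is covered.
\end{itemize}
In the second rule, as in their paper, $\uh$ is held fixed, and covering and missing carry their marginal probabilities $p$ and $1-p$.

Their theorem is proved under the conditions for Equation~\ref{coverage}, for which they refer to the literature. We write the condition on ties into the statement, in a form that includes every case in which Equation~\ref{coverage} holds.

\begin{theorem}[Conformal Uncertainty Quantification; \citealp{karimi23}]
\label{main}
In the setting of Section~\ref{background}, we have $0\le\U\le1$, with $\U=1$ if $m=0$. If $1\le m\le K$, then:
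\begin{itemize}
\item for arbitrary scores,
\begin{equation}
\U\le\min(\HC,1)\ ,\quad\text{where}\quad \HC=\uh\,\frac{n+2}{n+1}+\delta(1-\uh)\ ;
\end{equation}
\item for almost surely distinct scores $s_1,\dots,s_{n+1}$, and more generally whenever $p\le1-\delta+\frac1{n+1}$,
\begin{equation}
\U\ge\LC\ ,\quad\text{where}\quad \LC=\uh(1-\delta)+\delta-\frac1{n+1}\ .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The case $m=0$ holds by definition. Let $1\le m\le K$, so that $0\le\uh\le1$. The model can be certain only if the true label is covered, and it is then certain with probability $1-\uh$. Hence
\begin{equation}
1-\U=(1-\uh)\,p\ \in[0,1]\ .
\label{product}
\end{equation}

Call an index $i\in\{1,\dots,n+1\}$ \emph{low} if fewer than $k$ of the other $n$ scores are strictly smaller than $s_i$. By the definition of $\widehat q$, the index $n+1$ is low exactly when $s_{n+1}\le\widehat q$. By exchangeability, every index is therefore low with probability $p$, and the expected number of low indices is $(n+1)p$. When the indices are sorted by increasing score, the first $k$ are low, and if the scores are distinct, no others are. Thus $(n+1)p\ge k$, with equality for almost surely distinct scores. Since $k=\lceil(n+1)(1-\delta)\rceil$, the excess $e=p-(1-\delta)$ is always nonnegative, and is less than $\frac1{n+1}$ for such scores.

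Put $B=1-(1-\uh)(1-\delta)$. Equation~\ref{product} says that $\U=B-(1-\uh)e$, so
\begin{equation}
\LC=B-\frac1{n+1}\ \le\ \U\ \le\ B\ \le\ B+\frac{\uh}{n+1}=\HC\ ,
\label{chain}
\end{equation}
where only the first inequality uses $e\le\frac1{n+1}$.
\end{proof}

\subsection{Interpretation of the Uncertainty Bounds}
For almost surely distinct scores, the proof gives $p=k/(n+1)$. By Equation~\ref{product}, a nonempty prediction set then has uncertainty exactly
\begin{equation}
\U=1-\frac{K-m+1-\delta}{K}\cdot\frac{\lceil(n+1)(1-\delta)\rceil}{n+1}\ .
\label{exact}
\end{equation}
Both fractions are nonnegative and nonincreasing in $m$ and $\delta$. The uncertainty is therefore nondecreasing in the set size $m\ge1$ and in the error level, which agrees with the plots of \citet{karimi23}.

For the same scores, the identity $\U=B-(1-\uh)e$ improves both bounds to
\begin{equation}
B-\frac{1-\uh}{n+1}\le\U\le B\ .
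\end{equation}
This interval has width $(1-\uh)/(n+1)$, whereas $\HC-\LC=(1+\uh)/(n+1)$. Here $(n+1)e$ is the fractional part of $(n+1)\delta$. The upper end is thus attained when $(n+1)\delta$ is an integer, and the lower end is approached as the fractional part tends to $1$. In the medical example, take $K=10$, $\delta=0.1$ and $n=999$. A set with one diagnosis has $\U=0.109$ and $\LC=0.108$, while a set with all ten has $\U=0.919$ and $\LC=0.918$.

The lower bound is false if ties are unrestricted. Keep these parameters, and take i.i.d.\ data in which the input determines the label. Let the score be $0$ for the correct label and $1$ for every other label. Then $\widehat q=0$, $m=1$ and $p=1$, so $\U=\uh=0.01<0.108=\LC$. The standard remedy is to attach an independent uniform random number to each data point and use it to order equal scores. Our proof uses only the ordering of the scores and exchangeability. With this modification of the prediction sets, both bounds and Equation~\ref{exact} therefore hold for every score function.

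Finally, the bounds are marginal, as in the original statement. They do not survive if $p$ is replaced by the coverage conditional on the set size. A set with all ten diagnoses always covers the true label, so this replacement would give it uncertainty $\uh=0.91<0.918=\LC$.

\section{Conclusion}
We have proved the conformal uncertainty bounds of Karimi and Samavi by writing the probability of certainty as a product and counting low scores. The argument is self-contained and determines the uncertainty exactly when there are no ties. It uses the pure model uncertainty only through $0\le\uh\le1$, so it applies to any other baseline in that range. Which baseline best serves decisions in practice is a question for future empirical work.

\end{document}
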